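\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hnu}{\hat{\nu}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dv}{div}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{When More Smoothing Adds Parameters: a Sharp Threshold for Bandwidth Matrices in Kernel Density Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guglielmini, Volobouev and Trindade proposed a formula $\nu$ for the effective degrees of freedom (EDoF) of a kernel density estimate, and observed numerically that it falls as the bandwidth grows. We determine how far this property extends to bandwidth matrices in dimension $d\ge2$. Let the kernel be stretched by factors $\la_1\le\dots\le\la_d$ along its principal axes. Over all spherical unimodal kernels and all densities, the worst-case growth factor of $1+\nu$ is exactly $\max\{1,\la_1\cdots\la_d/\la_1^{d+1}\}$ if $\la_d\le\la_1^2$, and is infinite otherwise. In the latter case, for every such kernel that is continuous and compactly supported, we construct a density whose EDoF passes from an arbitrarily small value to infinity. For the bivariate spherical Epanechnikov kernel, multiplying the two bandwidths by 2 and 4 therefore never raises the EDoF, while multiplying them by 2 and 5 can make it infinite. The same worst-case formula holds for the plug-in EDoF over all finite data sets.
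\end{abstract}

\section{Introduction}

A parametric model loses parameters when it is restricted, and one expects the same of a nonparametric estimate when it is smoothed more heavily. For kernel density estimation (KDE), \citet{gvt} measure complexity by the sum of the squared entries of a kernel sensitivity matrix, which they call the \emph{effective degrees of freedom} (EDoF). Their univariate numerical studies show the EDoF decreasing with the bandwidth, and they take this as evidence that the definition is sound. This paper finds the exact limit of that property. With several bandwidths, it turns out not to be enough that all of them increase.

Let $K$ be a probability density on $\R^d$ and $H$ an invertible $d\times d$ bandwidth matrix, and put $K_H(y)=K(H^{-1}y)/|\det H|$. For a probability distribution $F$, write $\mu_{j,H}(y)=\int K_H^j(y-x)\,dF(x)$. Theorem 1 of \citet{gvt} expresses the EDoF $\nu$ as an integral. That integral makes sense in any dimension, and we adopt it as the definition:
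\begin{equation}\label{eq:edof}
\theta_H(F)=1+\nu_H(F)=\int_{\R^d}\frac{\mu_{2,H}(y)}{\mu_{1,H}(y)}\,dy\ \in[1,\infty],\qquad 0/0:=0.
\end{equation}
The \emph{oracle} EDoF is obtained when $F$ has density $f$, and we then write $\nu_H(f)$. The \emph{empirical} EDoF $\hnu_H$ is obtained when $F$ is the empirical distribution of the data. We shall refer to the following kernel properties, where $B$ is the open unit ball.
\begin{itemize}
\item[K1:] \emph{Unimodality}. The set $\{K>r\}$ is convex for every $r>0$.
\item[K2:] \emph{Spherical symmetry}. $K(z)$ depends only on $|z|$.
\item[K3:] \emph{Continuity and compact support}. $K$ is continuous and $\{K>0\}=B$.
\end{itemize}
The radius in K3 is only a normalization. All three properties hold for the beta kernels $K(z)\propto(1-|z|^2)_+^\gamma$ of order $\gamma>0$, of which $\gamma=1,2,3$ are the Epanechnikov, biweight and triweight kernels.

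To compare two bandwidth matrices $H$ and $H'$, let $\la_1\le\dots\le\la_d$ be the singular values of $H^{-1}H'$, and set
\begin{equation}\label{eq:C}
\La=\diag(\la_1,\dots,\la_d),\qquad C_\La=\max\left\{1,\ \frac{\la_1\la_2\cdots\la_d}{\la_1^{d+1}}\right\}.
\end{equation}
For diagonal matrices the $\la_i$ are the ratios of new to old bandwidths. In general $\la_1\ge1$ is equivalent to $HH^T\preceq H'H'^T$, so that $H'$ smooths at least as much as $H$ in every direction. Our main result is that, for $d\ge2$,
\begin{equation}\label{eq:main}
\sup_{K,f}\ \frac{1+\nu_{H'}(f)}{1+\nu_H(f)}=
\begin{cases}
C_\La & \text{if } \la_d\le\la_1^2,\\
\infty & \text{if } \la_d>\la_1^2,
\end{cases}
\end{equation}
where $K$ ranges over kernels satisfying K1 and K2, and $f$ over densities with $\nu_H(f)<\infty$.

Earlier work reaches this question from several sides. The quantity $\nu_H$ is the $\chi^2$-information between $X\sim F$ and $X+HZ$, where $Z$ has density $K$. For the KDE $\hf$ based on $n$ observations it equals $n\E\int(\hf-\mu_{1,H})^2/\mu_{1,H}$; see \citet{goldfeld} for the Gaussian kernel. Monotonicity follows from the data processing inequality whenever $K_{H'}$ is a convolution of $K_H$ with a probability distribution. The classical literature on location experiments \citep{stone,lehmann} shows how restrictive such a comparison is. Already for a scalar bandwidth, requiring it for all $h<h'$ makes $K$ self-decomposable, which a compactly supported density cannot be. A different notion of complexity, the number of modes, is monotone for the univariate Gaussian kernel \citep{silverman} and not for the usual beta kernels \citep{hall}.

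The closest results concern the Kneser--Poulsen conjecture, since enlarging the bandwidth matrix is the same as applying a linear contraction to the data. \citet{csikos} proved that the volume of a union of balls cannot grow under a continuous contraction of the centers. \citet[Corollary 2.6]{aalmz} proved that linear contractions of $X$ do not increase the R\'enyi entropies of $X+Z$, when $X$ is log-concave and $Z$ is spherical and log-concave. \citet{al} obtained the inequality for the Shannon entropy with arbitrary $X$ and arbitrary contractions, when $Z$ is Gaussian. In each of these results every linear contraction acts in the expected direction. Formula \eqref{eq:main} shows that the EDoF behaves differently, and we know of no earlier result of this form.

Section~\ref{sec:upper} establishes the upper bound in \eqref{eq:main}. Section~\ref{sec:three} shows by direct calculation how monotonicity fails with three support points. Sections~\ref{sec:oracle} and~\ref{sec:emp} develop this into examples that match the bound, for the oracle and the empirical EDoF respectively. Section~\ref{sec:conn} treats scalar bandwidths, other kernels and another version of the EDoF. All proofs are in the Appendix.

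\section{An Upper Bound on the Growth of the EDoF}\label{sec:upper}

Under K2 we have $K_{HU}=K_H$ for orthogonal $U$. Also, \eqref{eq:edof} is unchanged when one invertible linear map is applied both to $H$ and to $F$. Writing $H^{-1}H'=U\La V^T$ and applying $U^TH^{-1}$, we may thus assume that
\begin{equation}\label{eq:reduce}
H=I,\qquad H'=\La.
\end{equation}

The integrand of \eqref{eq:edof} is not monotone in the kernel values, which prevents a direct comparison. The first lemma repairs this by truncating the kernel at each of its levels. For a measurable $u:\R^d\to[0,1]$, define
\[
\Psi(u)=\frac{\int(2u-u^2)\,dF}{\left(\int u\,dF\right)^2},
\]
with $\Psi(u)=\infty$ if the denominator is zero.

\begin{lemma}[Level representation]\label{lem:level}
If $u\le u'$ pointwise, then $\Psi(u)\ge\Psi(u')$. Moreover, for every probability density $K$, every invertible $H$ and every $F$,
\begin{equation}\label{eq:level}
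\theta_H(F)=\int_{\R^d}\int_0^\infty\int_{\{z:K(z)>r\}}\Psi\big(u^H_{x,r,z}\big)\,dz\,dr\,dF(x),
\end{equation}
where $u^H_{x,r,z}(x')=\min\{1,\ K(z+H^{-1}(x-x'))/r\}$.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Under K1 and K2 the innermost integral is over a ball. It remains to match the points of this ball for the two bandwidths, so that $u$ moves in one direction for all $x'$ at once and as little volume as possible is lost.

\begin{lemma}[Matching map]\label{lem:map}
Let $d\ge2$ and $\la_d\le\la_1^2$. There is a $C^1$ diffeomorphism $\tau$ of $B$ onto itself, with Jacobian at least $1/C_\La$, such that for all $z\in B$ and $\Delta\in\R^d$,
\begin{equation}\label{eq:map}
|z+\Delta|\ge1\quad\Longrightarrow\quad|\tau(z)+\La\Delta|\ge|z+\Delta|.
\end{equation}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\begin{remark}
The smallest radius of curvature of the ellipsoid $\La B$ is $\la_1^2/\la_d$. Thus $\la_d\le\la_1^2$ is Blaschke's condition for a unit ball to roll freely inside it \citep[\S3.2]{schneider}. The map $\tau$ is the flow of an explicit vector field. Comparison by a flow of controlled divergence is also the method of \citet{al}. The form of $C_\La$ was suggested by the curvature criterion for calibrable convex sets \citep{acc,ccmn}, although our proof does not use it.
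\end{remark}

\begin{theorem}\label{thm:upper}
Let $d\ge2$, let $K$ satisfy K1 and K2, and suppose that $\la_d\le\la_1^2$. Then, for every probability distribution $F$,
\[
1+\nu_{H'}(F)\le C_\La\,\{1+\nu_H(F)\}.
\]
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

\section{Proof of Concept: Three Points in the Plane}\label{sec:three}

Our examples are built by adding atoms one at a time, each much lighter than those before it. Such an atom contributes to the EDoF the mass of the part of its kernel that earlier kernels leave uncovered. We write $\delta_x$ for the point mass at $x$.

\begin{lemma}[Light atoms]\label{lem:atom}
Let $K$ be continuous, and let $O=\{K_H>0\}$ be bounded with a boundary of measure zero. Let $F$ have compact support.
\begin{itemize}
\item[(i)] For every $x$,
\[
\lim_{t\downarrow0}\theta_H\big((1-t)F+t\delta_x\big)=\theta_H(F)+\int_{\R^d\setminus(\supp F+O)}K_H(y-x)\,dy.
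\]
\item[(ii)] Let $F_\eta$ be obtained from $F$ by spreading each of finitely many atoms, in any manner, over a ball of radius $\eta$ about it. Then $\theta_H(F_\eta)\to\theta_H(F)$ as $\eta\to0$.
\end{itemize}
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Take $d=2$, the Epanechnikov kernel $K(z)=(2/\pi)(1-|z|^2)_+$, and $H=\diag(h,1)$. Place atoms at $0$, $e_1$ and $e_2$, in this order, where the $e_i$ are the coordinate vectors. Rescaling the first coordinate and writing $a=1/h$, the iterated limit of $\theta_H$ given by Lemma~\ref{lem:atom} is
\[
\theta^*(h)=1+\int_{\R^2\setminus B}K(y-ae_1)\,dy+\int_{\R^2\setminus B}K(y-e_2)\,dy-\int_{(B+ae_1)\setminus B}K(y-e_2)\,dy.
\]
The first integral is $O(a^2)$, because $K$ vanishes linearly at the edge of its support. The second does not depend on $h$. The third is over a crescent of thickness $(a\cos\varphi)_++O(a^2)$ at polar angle $\varphi$, so it equals
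\[
\frac{2a}{\pi}\int_{\pi/6}^{\pi/2}(2\sin\varphi-1)\cos\varphi\,d\varphi+O(a^2)=\frac{a}{2\pi}+O(a^2).
\]
Therefore
\[
\theta^*(h)=\text{constant}-\frac{1}{2\pi h}+O(h^{-2}).
\]
For large $h$ we have $\theta^*(2h)>\theta^*(h)$, and this inequality persists for positive weights that are sufficiently uneven. Doubling one bandwidth has raised the EDoF. As the two heavier kernels merge, the second gives up a region where it is small, and uncovers a region where the third is large.

\section{Matching Examples: Oracle Version}\label{sec:oracle}

The effect just seen can be amplified without limit. Under K3, a step of length $\eta$ uncovers kernel mass $o(\eta)$. A finely spaced chain of ever lighter atoms can therefore trace out any polygonal path while adding almost nothing to the EDoF. We use such a chain to build many copies of a chosen obstacle, and put one still lighter atom next to each copy.

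Call a nonempty closed set $S\subset\R^d$ a \emph{barrier} if each of its points is the endpoint of a half-line contained in $S$. For any set $S$ and $G\in\{I,\La\}$, let
\[
m_G(S)=\int_{\R^d\setminus(S+GB)}K_G(y)\,dy.
\]
This is the mass of a kernel at the origin that is left uncovered by kernels centered on $S$. Let $\mD$ be the class of compactly supported $C^\infty$ densities, and $\mE$ the class of empirical distributions of finitely many distinct points.

\begin{lemma}[Amplification]\label{lem:amp}
Let $d\ge2$, let $K$ satisfy K1--K3, and let $S$ be a barrier. Let $F_0$ have compact support, and fix an integer $N\ge0$ and $\eps>0$. There is a distribution $F_1$ with
\[
\big|\theta_G(F_1)-\theta_G(F_0)-N\,m_G(S)\big|<\eps\qquad\text{for both } G=I \text{ and } G=\La.
\]
If $F_0$ has a density $f_0\in\mD$, then $F_1$ can be given a density $f_1\in\mD$ with $\|f_1-f_0\|_1<\eps$. If $F_0$ is a point mass, then $F_1$ can be taken either in $\mD$ or in $\mE$.
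\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

Two barriers suffice. The first is the exterior of a slightly enlarged copy of $\La B$, with the origin near its sharpest tip. When $\la_d>\la_1^2$ the ellipsoid reaches into that tip and the unit ball does not. The second is a nearly flat cone whose apex lies just behind the origin.

\begin{theorem}\label{thm:lower}
Let $d\ge2$.
\begin{itemize}
\item[(a)] Suppose that $\la_d>\la_1^2$ and that $K$ satisfies K1--K3. For every $\eps>0$ there is an $f\in\mD$ with $\nu_H(f)<\eps$ and $\nu_{H'}(f)>1/\eps$. There is also a density $f$, of unbounded support, with
\[
\nu_H(f)\le\eps\qquad\text{and}\qquad\nu_{H'}(f)=\infty.
\]
\item[(b)] For the beta kernel of order $\gamma>0$, and any $H$ and $H'$,
\[
\sup_{f\in\mD}\frac{1+\nu_{H'}(f)}{1+\nu_H(f)}\ \ge\ \max\left\{1,\ \frac{\la_1\cdots\la_d}{\la_1^{d+1+\gamma}}\right\}.
\]
\end{itemize}
\end{theorem}
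\begin{proof}
See the Appendix.
\end{proof}

Letting $\gamma\downarrow0$ in part (b) and combining with Theorem~\ref{thm:upper} proves \eqref{eq:main}. Since $\la_1\cdots\la_d\le\la_1^{d+1}$ implies $\la_d\le\la_1^2$, with equivalence when $d=2$, we also obtain a complete description of monotonicity.

\begin{corollary}\label{cor}
Let $d\ge2$. The inequality $\nu_{H'}(f)\le\nu_H(f)$ holds for all densities and all kernels satisfying K1 and K2 if and only if
\begin{equation}\label{eq:order}
\la_1\la_2\cdots\la_d\le\la_1^{d+1}.
\end{equation}
For each single kernel satisfying K1--K3, the ratio $\theta_{H'}(f)/\theta_H(f)$ is bounded over $f\in\mD$ if and only if $\la_d\le\la_1^2$. When $d=2$, that same condition is necessary and sufficient for $\nu_{H'}(f)\le\nu_H(f)$ to hold for all $f$.
\end{corollary}

Table~\ref{tab} lists some cases. Note that enlarging one bandwidth while holding another fixed always falls in the unbounded regime, however slight the enlargement.

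\begin{table}[htb]
\centering
\caption{Worst-case growth factor of $1+\nu$ over spherical unimodal kernels and all densities. The last column applies to each kernel satisfying K1--K3.}\label{tab}
\begin{tabular}{lcl}
\toprule
$(\la_1,\dots,\la_d)$ & Factor & Behavior of the EDoF\\
\midrule
$(2,4)$ & $1$ & never increases\\
$(2,5)$ & $\infty$ & can pass from below $\eps$ to $\infty$\\
$(1,1.01)$ & $\infty$ & can pass from below $\eps$ to $\infty$\\
$(2,2,4)$ & $1$ & never increases\\
$(2,4,4)$ & $2$ & $1+\nu$ at most doubles\\
$(2,2,5)$ & $\infty$ & can pass from below $\eps$ to $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\section{Matching Examples: Empirical Version}\label{sec:emp}

Theorem~\ref{thm:upper} holds for every $F$, so it bounds the empirical EDoF of every data set. The examples carry over as well.

\begin{theorem}\label{thm:emp}
Let $d\ge2$ and let $K$ satisfy K1--K3.
\begin{itemize}
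\item[(a)] If $\la_d>\la_1^2$, then for every $\eps>0$ there is a finite set of distinct data points with $\hnu_H<\eps$ and $\hnu_{H'}>1/\eps$.
\item[(b)] Theorem~\ref{thm:lower}(b) holds with $\mE$ in place of $\mD$. Consequently \eqref{eq:main} holds for $\hnu$, with the supremum over densities replaced by a supremum over finite data sets.
\item[(c)] For independent observations from $f\in\mD$, we have $\hnu_H\to\nu_H(f)$ almost surely as $n\to\infty$, for each fixed $H$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

By part (c), the reversal does not require specially arranged data. For the smooth density of Theorem~\ref{thm:lower}(a), almost surely $\hnu_H<\eps$ and $\hnu_{H'}>1/\eps$ for all large $n$.

\section{Connections With Other Kernels and Other Versions of the EDoF}\label{sec:conn}

When all bandwidths are scaled together, the identity map can replace $\tau$ and symmetry is not needed. Lemma~\ref{lem:level} thus gives, as a by-product, the monotonicity reported by \citet{gvt} for every unimodal convolution kernel. Unimodality cannot simply be dropped.

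\begin{theorem}\label{thm:scalar}
\begin{itemize}
\item[(a)] Let $d\ge1$ and let $K$ satisfy K1. For every $F$ and $H$, the function $h\mapsto\nu_{hH}(F)$ is nonincreasing on $(0,\infty)$.
\item[(b)] Let $d=1$, let $K_0$ satisfy K1--K3, and let $1<\la<2$ and $\eps>0$. There are a symmetric continuous probability density $K$ with $\|K-K_0\|_1<\eps$, and an $f\in\mD$, whose EDoF with kernel $K$ is below $\eps$ at bandwidth $1$ and above $1/\eps$ at bandwidth $\la$.
\end{itemize}
\end{theorem}
\begin{proof}
See the Appendix.
\end{proof}

Two familiar kernels violate K3 and are monotone as soon as $\la_1\ge1$. For the Gaussian kernel this is the data processing inequality. For the uniform kernel on $B$, \eqref{eq:edof} is the volume of $H^{-1}\supp F+B$ divided by that of $B$, and the theorem of \citet{csikos} applies. Theorem~\ref{thm:lower} therefore needs a hypothesis such as K3. The uniform kernel is the limit of the beta kernels as $\gamma\downarrow0$, but it escapes our examples because a step of length $\eta$ then costs order $\eta$.

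\citet{gvt} also study the EDoF of \citet{mccloud}, which they show to be close to the influence-based version of \citet{loader}. For a bounded convolution kernel its oracle form is
\[
\nu_{3,H}(F)=\int\frac{K(0)}{\int K(H^{-1}(x-x'))\,dF(x')}\,dF(x).
\]
If $\la_1\ge1$, then $|H'^{-1}(x-x')|\le|H^{-1}(x-x')|$, so $\nu_{3,H'}\le\nu_{3,H}$ under K1 and K2. In the examples of Theorem~\ref{thm:lower}(a) with $\la_1\ge1$, the measure $\nu_3$ thus cannot increase while $\nu$ increases without bound.

\section{Discussion}

For spherical unimodal kernels, the EDoF respects an ordering of bandwidth matrices that is strictly stronger than the positive semidefinite one. Along a path of bandwidths $h_i=t^{a_i}$ with $a_i\ge0$, condition \eqref{eq:order} guarantees monotonicity for every such kernel and every density exactly when $\sum_ia_i\le(d+1)\min_ia_i$. Outside this range, an AIC-type criterion penalized by $\hnu$ may charge more for the smoother of two estimates. Since $\nu/n$ is an integrated relative variance, Theorem~\ref{thm:lower}(a) also says that additional smoothing in every direction can make that variance infinite.

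These are worst-case statements. The examples use weights that span many orders of magnitude, and we have not determined how large a sample is needed to see a reversal of a given size. For a fixed beta kernel with $d\ge3$ and $\la_d\le\la_1^2<\la_1\cdots\la_d/\la_1^{d-1}$, the worst-case factor lies between the bounds of Theorems~\ref{thm:lower}(b) and~\ref{thm:upper}, and its exact value remains open. We have also not treated product kernels whose bandwidths change by unequal factors.

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:level}}

For the first claim we may assume $\int u\,dF>0$. Put $D=u'-u\ge0$ and $u_t=u+tD$ for $0\le t\le1$. With all integrals taken against $F$,
\[
\frac{d}{dt}\Psi(u_t)=\frac{2\left\{\int D(1-u_t)\int u_t-\int D\int(2u_t-u_t^2)\right\}}{\left(\int u_t\right)^3}\le0,
\]
because $0\le\int D(1-u_t)\le\int D$ and $\int u_t\le\int(2u_t-u_t^2)$.

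For the second claim, write $k_y(x)=K(y-H^{-1}x)$. A linear change of variable in \eqref{eq:edof} gives
\[
\theta_H(F)=\int\frac{\int k_y^2\,dF}{\int k_y\,dF}\,dy,
\]
and the denominator is finite for almost every $y$. Fix such a $y$ at which it is also positive. Let $P(r)=F\{k_y>r\}$ and
\[
g_1(r)=\int\min(k_y,r)\,dF=\int_0^rP(s)\,ds,\qquad
g_2(r)=\int\min(k_y,r)^2\,dF=\int_0^r2sP(s)\,ds.
\]
The ratio $g_2/g_1$ is locally absolutely continuous on $(0,\infty)$. It is at most $r$, so it tends to $0$ as $r\downarrow0$. It tends to $\int k_y^2\,dF/\int k_y\,dF$ as $r\to\infty$, by monotone convergence. For almost every $r$ its derivative is
\[
P(r)\,\frac{2rg_1(r)-g_2(r)}{g_1(r)^2}=P(r)\,\Psi\big(\min\{1,k_y/r\}\big).
\]
Hence
\[
\frac{\int k_y^2\,dF}{\int k_y\,dF}=\int_0^\infty\int_{\{x:k_y(x)>r\}}\Psi\big(\min\{1,k_y/r\}\big)\,dF(x)\,dr.
\]
If $\int k_y\,dF=0$, both sides are zero, since the inner integral is then over an $F$-null set. Integrate over $y$, apply Tonelli's theorem, and substitute $z=y-H^{-1}x$ to obtain \eqref{eq:level}.

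\subsection{Proof of Lemma~\ref{lem:map}}

Since $\la_1\le\la_d\le\la_1^2$, we have $\la_1\ge1$. The matrix $A=\log\La$ therefore has eigenvalues $0\le a_1\le\dots\le a_d\le2a_1$. Put
\[
a=\min\left\{a_1,\frac{\tr A}{d+1}\right\}\ge0,\qquad\text{so that}\qquad\tr A-(d+1)a=\log C_\La.
\]
Define the $C^1$ vector fields
\[
v(z)=2|z|^dAz-|z|^{d-2}(z\cdot Az)\,z+a\,\frac{d+1}{d}\,(1-|z|^d)\,z,\qquad b(z)=Az-v(z).
\]

\emph{The flow and its Jacobian.} On the unit sphere $z\cdot v(z)=z\cdot Az$, so $b$ is tangent to the sphere. Its flow $\phi_t$ thus consists of $C^1$ diffeomorphisms of $B$, and we take $\tau=\phi_1$. The three terms of $v$ have divergences
\[
2|z|^d\tr A+2d\,|z|^{d-2}z\cdot Az,\qquad-2d\,|z|^{d-2}z\cdot Az,\qquad(d+1)a\,(1-2|z|^d).
\]
It follows that on $B$
\[
\dv b(z)=\{\tr A-(d+1)a\}(1-2|z|^d)\ge-\log C_\La.
\]
By Liouville's formula, the Jacobian of $\tau$ is at least $1/C_\La$.

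\emph{A bound on $v$.} We claim that
\begin{equation}\label{eq:vbound}
\omega\cdot v(z)\le\omega\cdot A\omega\qquad\text{whenever } |\omega|=1 \text{ and } |z|\le1.
\end{equation}
For a unit vector $\xi$ we have $v(\xi)=2A\xi-(\xi\cdot A\xi)\xi$. Using $1-\omega\cdot\xi=|\omega-\xi|^2/2$,
\begin{align*}
\omega\cdot A\omega-\omega\cdot v(\xi)&=(\omega-\xi)\cdot A(\omega-\xi)-\tfrac12(\xi\cdot A\xi)|\omega-\xi|^2\\
&\ge\left(a_1-\tfrac12a_d\right)|\omega-\xi|^2\ge0.
\end{align*}
Also $a\,\omega\cdot\xi\le a_1\le\omega\cdot A\omega$. For $z=s\xi$ with $0\le s\le1$,
\[
v(z)=s^{d+1}v(\xi)+\frac{d+1}{d}(s-s^{d+1})\,a\xi.
\]
The two coefficients are nonnegative, and their sum $\{(d+1)s-s^{d+1}\}/d$ increases to $1$ on $[0,1]$. As $\omega\cdot A\omega\ge0$, this proves \eqref{eq:vbound}.

\emph{Proof of \eqref{eq:map}.} Let $w(t)=\phi_t(z)+e^{tA}\Delta$, so that $w'=Aw-v(\phi_t(z))$. While $w\ne0$, write $\omega=w/|w|$ and $q=\omega\cdot A\omega\ge0$. By \eqref{eq:vbound},
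\[
\frac{d}{dt}|w|=q|w|-\omega\cdot v(\phi_t(z))\ge q\,(|w|-1).
\]
Hence $(|w(t)|-1)\exp(-\int_0^tq)$ is nondecreasing. If $|w(0)|\ge1$, then $|w|$ stays at least $1$, and the last display shows that it is nondecreasing. Since $w(0)=z+\Delta$ and $w(1)=\tau(z)+\La\Delta$, the proof is complete.

\subsection{Proof of Theorem~\ref{thm:upper}}

Assume \eqref{eq:reduce}, and fix $x$ and $r$ in \eqref{eq:level}. By K1 and K2, $K$ is a nonincreasing function of $|z|$, and $\{K>r\}$ is an open or closed ball of some finite radius $R$. We may suppose $R>0$, since otherwise the inner integral vanishes. Put $\tau_R(z)=R\tau(z/R)$. For $z\in RB$ and any $\Delta$,
\[
\min\{r,\ K(\tau_R(z)+\La\Delta)\}\le\min\{r,\ K(z+\Delta)\}.
\]
Indeed, if $|z+\Delta|<R$ the right side equals $r$, and otherwise \eqref{eq:map} applies after scaling by $R$.

Taking $\Delta=\La^{-1}(x-x')$ shows that $u^I_{x,r,\tau_R(z)}\le u^\La_{x,r,z}$ pointwise. The Jacobian bound and the monotonicity of $\Psi$ now give
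\[
\int_{RB}\Psi\big(u^I_{x,r,z}\big)\,dz\ \ge\ \frac1{C_\La}\int_{RB}\Psi\big(u^I_{x,r,\tau_R(z)}\big)\,dz\ \ge\ \frac1{C_\La}\int_{RB}\Psi\big(u^\La_{x,r,z}\big)\,dz.
\]
Integrating over $r$ and $x$ yields $\theta_I(F)\ge\theta_\La(F)/C_\La$.

\subsection{Proof of Lemma~\ref{lem:atom}}

In both parts the integrands of \eqref{eq:edof} are bounded by $\sup K_H$ and vanish outside a fixed compact set. It is therefore enough to find their limits almost everywhere. Since $O$ is open, $\mu_{1,H}$ is positive exactly on $\supp F+O$. On this set the integrand converges to that of $F$ in both parts, by continuity of $K$ in the case of (ii).

Now let $y\notin\supp F+O$. In (i) the integrand at $y$ equals $K_H(y-x)$ for every $0<t<1$. In (ii), let $x_i$ denote the atoms being spread. Apart from a null set, $y$ lies outside the closure of each $x_i+O$, so the integrand at $y$ is zero for small $\eta$.

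\subsection{Proof of Lemma~\ref{lem:amp}}

\emph{Reduction to finitely many half-lines.} Choose a countable dense subset of $S$, and for each of its points a half-line in $S$ starting there. Let $S_k$ be the union of the first $k$ half-lines. Since $B$ is open, $S_k+GB$ increases to $S+GB$, so $m_G(S_k)\to m_G(S)$. Fix $S'=S_k$ with $N|m_G(S')-m_G(S)|<\eps/4$ for both $G$.

Take $L>2\max(1,\la_d)$ so large that $LB$ contains the endpoints of these half-lines. If $|x|\ge L$, then $x+GB$ misses $GB$. Thus $m_G$ of any set depends only on its intersection with $LB$.

\emph{A path through $N$ copies.} Choose $c_1,\dots,c_N$ so that the closed balls $c_i+L\overline B$ are disjoint from each other and from $\supp F_0$. Because $d\ge2$, the complement of these balls is open and connected, and hence polygonally connected. Each half-line of $c_i+S'$ meets the $i$th ball in a segment that ends on its boundary. A path can arrive at that end from outside, traverse the segment, and return. There is therefore a polygonal path, starting in $\supp F_0$, whose trace $\Gamma$ satisfies
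\[
(\Gamma-c_i)\cap LB=S'\cap LB,\qquad i=1,\dots,N.
\]
Let $\ell$ be its length. Let $x_0,\dots,x_{2^p}$ be its points at arclength spacing $\eta=\ell/2^p$, and $\Gamma_p$ the set of these points.

\emph{Adding the atoms.} Starting from $F_0$, add atoms at $x_1,\dots,x_{2^p}$ and then at $c_1,\dots,c_N$, applying Lemma~\ref{lem:atom}(i) at each step. When $x_j$ is added, $x_{j-1}$ already belongs to the support. The limiting increment of $\theta_G$ is therefore at most
\[
\int_{|z|\ge1-\|G^{-1}\|\eta}K(z)\,dz=o(\eta),
\]
since $K$ is continuous and vanishes on the unit sphere. The $\ell/\eta$ increments along the path sum to $o(1)$ as $p\to\infty$.

The limiting increment at $c_i$ is $m_G(\Gamma_p-c_i)$, because $\supp F_0$ and the other centers are farther than $L$ from $c_i$. The sets $\Gamma_p$ increase to a dense subset of $\Gamma$, so this increment tends to $m_G(\Gamma-c_i)=m_G(S')$.

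Fix $p$ so that, for both $G$, the sum of all limiting increments is within $\eps/4$ of $Nm_G(S')$. Then choose the finitely many weights in succession, each rational and so small that the actual increments differ from their limits by less than $\eps/4$ in total. We may also keep the total added mass below $\eps/2$.

Finally, by Lemma~\ref{lem:atom}(ii), all the new atoms can be replaced by smooth bumps at a cost below $\eps/4$. If $F_0$ is a point mass, it can be smoothed too. Alternatively, in that case the distribution constructed has finitely many atoms with rational weights, so it is an empirical distribution with ties. Lemma~\ref{lem:atom}(ii) allows the ties to be split, giving a member of $\mE$.

\subsection{Proof of Theorem~\ref{thm:lower}}

Assume \eqref{eq:reduce} throughout.

\medskip\noindent\textbf{Part (a).} Choose $\beta>1$ with $\beta\la_1^2<\la_d$. Let $U=\beta\La B$, and let $x^*=\beta\la_de_d$ be its tip. We first check that no closed unit ball contained in $\overline U$ contains $x^*$. Such a ball would be tangent to $\partial U$ at $x^*$, and so would have center $x^*-e_d$. It would contain the points $x_\varphi=x^*+(\sin\varphi)e_1-(1-\cos\varphi)e_d$. But
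\[
\big|(\beta\La)^{-1}x_\varphi\big|^2=1+\varphi^2\left(\frac1{\beta^2\la_1^2}-\frac1{\beta\la_d}\right)+O(\varphi^4),
\]
which exceeds $1$ for small $\varphi\ne0$.

The union of all closed unit balls contained in $\overline U$ is compact, possibly empty, and omits $x^*$. It therefore omits some point $c\in U$. Put
\[
S=\R^d\setminus(U-c).
\]
This is a barrier, since $U-c$ is an open convex set containing the origin, so that $x\in S$ implies $tx\in S$ for $t\ge1$.

A point $y$ lies outside $S+GB$ exactly when $c+y+GB\subset U$. For $G=I$ and $|y|<1$ this would put $c$ in a unit ball contained in $U$, which is impossible. Hence $m_I(S)=0$. For $G=\La$, write $c=\beta\La\zeta_0$ with $|\zeta_0|<1$, and $y=-\La\zeta$. The inclusion holds if $|\beta\zeta_0-\zeta|<\beta-1$, which is true for all $\zeta$ near $\zeta_0$. Since $K_\La(y)>0$ for such $\zeta$, we get $m_\La(S)>0$.

Lemma~\ref{lem:amp}, with $F_0$ a point mass and $N$ large, now gives the required $f\in\mD$.

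For the second assertion, note that $\theta_G$ is lower semicontinuous on densities in $L^1$. Indeed, $L^1$ convergence implies pointwise convergence of $\mu_{1,G}$ and $\mu_{2,G}$ because $K$ is bounded, and Fatou's lemma applies on the set where the limit $\mu_{1,G}$ is positive.

Start with $f_1\in\mD$ such that $\nu_I(f_1)<\eps$ and $\nu_\La(f_1)>1$. Suppose that $f_k\in\mD$ has $\nu_I(f_k)<\eps$ and $\nu_\La(f_k)>k$. By semicontinuity there is an $r_k>0$ such that $\nu_\La>k$ for every density within $L^1$ distance $r_k$ of $f_k$, the boundary included. Lemma~\ref{lem:amp}, with large $N$ and a small tolerance, supplies $f_{k+1}\in\mD$ with
\[
\nu_I(f_{k+1})<\eps,\qquad\nu_\La(f_{k+1})>k+1,\qquad\|f_{k+1}-f_k\|_1\le2^{-k}\min_{j\le k}r_j.
\]
The sequence converges in $L^1$ to a density $f$, and $\|f-f_k\|_1\le r_k$ for all $k$. Thus $\nu_\La(f)=\infty$, while $\nu_I(f)\le\eps$ by semicontinuity. The support of $f$ is unbounded, since otherwise the integrand of \eqref{eq:edof} would be bounded with compact support.

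\medskip\noindent\textbf{Part (b).} Lemma~\ref{lem:amp} with a point mass and $N=0$ shows that the supremum is at least $1$. Letting $N\to\infty$ shows that it is at least $m_\La(S)/m_I(S)$, for every barrier with $m_I(S)>0$.

For $\alpha>0$ and $0<s<1$, define a spherical cap about $e_1$ and a translated cone by
\[
\Omega=\{\xi:\ |\xi|=1,\ |\xi-\xi_1e_1|\le\alpha\xi_1\},\qquad
S=\{x:\ \xi\cdot x\le-s\xi_1\text{ for all }\xi\in\Omega\}.
\]
The set $S$ is a barrier, since it is closed under translation by positive multiples of $-e_1$. It is the polar of the closed convex cone generated by $\Omega$, translated by $-se_1$. For a unit vector $\xi$, therefore, $\sup_{x\in S}\xi\cdot x$ equals $-s\xi_1$ if $\xi\in\Omega$, and is infinite otherwise. Separating $S$ from the open ellipsoid $Gz+GB$, and using the symmetry of $G$, we find that
\begin{equation}\label{eq:hole}
Gz\notin S+GB\quad\Longleftrightarrow\quad(G\xi)\cdot z\ge|G\xi|-s\xi_1\ \text{ for some }\xi\in\Omega.
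\end{equation}
Moreover, $m_G(S)$ is the integral of $K$ over the set of these $z$.

Let $\sigma$ be normalized surface measure on the sphere, and let $T(s)=\int_{|z|\ge1-s}K(z)\,dz$. For the beta kernel, $T(s)$ is asymptotic to a positive constant times $s^{1+\gamma}$ as $s\downarrow0$.

If $G=I$ and $z\in B$ satisfies \eqref{eq:hole}, then $|z|\ge1-s$ and $z/|z|$ is within $\sqrt{2s}$ of $\Omega$. Since $\Omega$ is closed,
\[
m_I(S)\le T(s)\{\sigma(\Omega)+o(1)\}\qquad\text{as } s\downarrow0.
\]
For $G=\La$, put $\Omega'=\{\La\xi/|\La\xi|:\xi\in\Omega\}$ and $\kappa=(\la_1^2+\alpha^2\la_d^2)^{1/2}$, so that $|\La\xi|\le\kappa\xi_1$ on $\Omega$. Every $z$ with $z/|z|\in\Omega'$ and $|z|\ge1-s/\kappa$ satisfies \eqref{eq:hole}. Hence, for $s<\kappa$,
\[
m_\La(S)\ge T(s/\kappa)\,\sigma(\Omega').
\]
The same argument with $I$ in place of $\La$ shows that $m_I(S)>0$. It follows that
\[
\liminf_{s\downarrow0}\frac{m_\La(S)}{m_I(S)}\ge\kappa^{-1-\gamma}\,\frac{\sigma(\Omega')}{\sigma(\Omega)}.
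\]
Under central projection onto the hyperplane $\xi_1=1$, the cap $\Omega$ becomes a ball of radius $\alpha$, and $\Omega'$ becomes the image of that ball under $\diag(\la_2/\la_1,\dots,\la_d/\la_1)$. The Jacobian of the projection tends to $1$ at $e_1$. As $\alpha\downarrow0$ we thus have $\sigma(\Omega')/\sigma(\Omega)\to\la_1\cdots\la_d/\la_1^d$ and $\kappa\to\la_1$, which gives the stated bound.

\subsection{Proof of Theorem~\ref{thm:emp}}

For (a) and (b), use the two barriers of the preceding proof and take $F_1\in\mE$ in Lemma~\ref{lem:amp}. The upper bound needed for the empirical form of \eqref{eq:main} is Theorem~\ref{thm:upper}.

For (c), almost surely the observations lie in $\supp f$ and their empirical distributions converge weakly. The empirical integrand in \eqref{eq:edof} then converges to the oracle one wherever $\mu_{1,H}>0$, and both are zero elsewhere. These integrands are bounded by $\sup K_H$ and supported in one compact set, so their integrals converge.

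\subsection{Proof of Theorem~\ref{thm:scalar}}

\textbf{Part (a).} Let $h<h'$, $K(z)>r$ and $\Delta=H^{-1}(x-x')$. The point $z+\Delta/h'$ lies on the segment from $z$ to $z+\Delta/h$. By K1,
\[
K(z+\Delta/h')\ge\min\{K(z),\ K(z+\Delta/h)\}\ge\min\{r,\ K(z+\Delta/h)\}.
\]
Thus $u^{h'H}_{x,r,z}\ge u^{hH}_{x,r,z}$, and Lemma~\ref{lem:level} gives $\theta_{h'H}(F)\le\theta_{hH}(F)$.

\medskip\noindent\textbf{Part (b).} Fix $L$ with $L\min(\la-1,2-\la)>2\la$. For small $t>0$ let
\[
K(z)=(1-2t)K_0(z)+tK_0(z-L)+tK_0(z+L),
\]
so that $\|K-K_0\|_1\le4t$. Starting from a point mass at $0$, add atoms at $L,2L,\dots,NL$ in this order.

At bandwidth $1$, only the right lobe of each new kernel is uncovered. By Lemma~\ref{lem:atom}(i), the weights can be chosen so that $\nu_1<(N+1)t$. At bandwidth $\la$, the choice of $L$ makes the central lobe of each kernel disjoint from all other lobes. Hence $1+\nu_\la\ge(N+1)(1-2t)$ for any positive weights. Take $N$ large, then $t$ small, and smooth the atoms using Lemma~\ref{lem:atom}(ii).

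\end{document}
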